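# A SHORT PROOF OF A CORRECTED FORM OF RHOADES' THEOREM ON QUADRATIC OPTIMIZATION OF FIXED POINTS

Claude

*Autonomous unpublished manuscript*

Rhoades stated that an iteration built from finitely many nonexpansive maps of a Hilbert space converges strongly to the minimizer of a quadratic functional over their common fixed point set. As printed, the statement is false: it can fail when the relaxation parameters tend to 0 or 1. We prove it under one further hypothesis, that the same point minimizes the functional over the fixed point set of the limiting map. This hypothesis is necessary if convergence is to hold for all admissible step sizes, and it is automatic when the parameters have limits in $(0,1)$, the last of which may also equal 1. The proof uses a single weighted average of the iterates. It needs neither asymptotic regularity nor the demiclosedness principle, and the relaxation parameters need only converge.

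Many constraints in convex optimization can be written as fixed point equations for nonexpansive maps. Halpern [7] introduced an iteration which finds the fixed point nearest to a given vector, and Wittmann [12] proved its convergence for a class of step sizes that includes $1/(n+1)$. The method was later adapted to quadratic cost functions and to several maps. (See, e.g., [14, 15].) We are concerned with the version of Rhoades [8], in which the maps are combined as in Atsushiba and Takahashi [3].

Let $\mathcal H$ be a real Hilbert space, and let $T_1,\dots,T_N:\mathcal H\to\mathcal H$ be nonexpansive, with $F:=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Fix $b\in\mathcal H$ and a bounded, selfadjoint, strongly positive operator $A$, normalized as in [8] so that $\|I-A\|<1$. Put

$$\Theta(u):=\tfrac12\langle Au,u\rangle-\langle b,u\rangle. \tag{1}$$

Up to an additive constant, $2\Theta$ is the squared distance to $A^{-1}b$ for the equivalent inner product $\langle A\,\cdot,\cdot\rangle$. By the projection theorem, $\Theta$ therefore has exactly one minimizer on each nonempty closed convex set $K$, namely the point $p\in K$ for which

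$$\langle b-Ap,\,x-p\rangle\le0\quad\forall x\in K. \tag{2}$$

Fixed point sets of nonexpansive maps of $\mathcal H$ are closed and convex. We write $u^*$ for the minimizer of $\Theta$ over $F$.

Given $\alpha_{ni}\in(0,1]$ for $n\ge0$ and $1\le i\le N$, set

$$U_{n0}=I,\qquad U_{ni}=\alpha_{ni}T_iU_{n,i-1}+(1-\alpha_{ni})I,\qquad W_n=U_{nN}. \tag{3}$$

The iteration is

$$u_{n+1}=\lambda_nb+(I-\lambda_nA)W_nu_n. \tag{4}$$

Theorem 1 of [8] asserts that $u_n\to u^*$ for every $u_0$, provided that $\{\lambda_n\}$ satisfies conditions (i)–(iv) below and

$$\sum_{n\ge1}|\alpha_{ni}-\alpha_{n-1,i}|<\infty\qquad(i=1,\dots,N). \tag{5}$$

This assertion needs a correction. Take $\mathcal H=\mathbb R$, $A=I$, and $b=1$. If $N=2$, $T_1=T_2=-I$, and all $\alpha_{ni}=1$, then $W_n=I$, and $u_n\equiv1$ solves (4) for any step sizes, although $F=\{0\}$. Requiring $\alpha_{ni}<1$ does not help. If $N=1$, $T_1=0$, $\alpha_{n1}=1/(n+2)$, and $\lambda_n=1/(n+3)$, then all the hypotheses hold and $F=\{0\}$, but $u_n\equiv1/2$ solves (4).

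The missing hypothesis concerns the limits $\alpha_i:=\lim_n\alpha_{ni}$, which exist under (5). Whenever they exist, let $U_i$ and $W=U_N$ be the maps given by (3) with $\alpha_i$ in place of $\alpha_{ni}$. Induction on $i$ shows that $U_{ni}$ and $U_i$ are nonexpansive, that they fix each point of $F$, and that $U_{ni}x\to U_ix$ for every $x$. In both examples $W=I$, and $u^*$ does not minimize $\Theta$ over $\operatorname{Fix}(W)$. Theorem 1 shows that this is the only obstruction, and Theorem 2 shows that it is always an obstruction. Thus we prove the assertion of [8] for every choice of $T_i$, $\alpha_{ni}$, $A$, and $b$ for which it is true.

The shortest earlier argument known to us that applies here is that of Wittmann [12], in the form given to it by Xu [13, 14] and extended to sequences of maps by Aoyama et al. [2]. Indeed, under (5) and (6) below, the convergence can be deduced, after rescaling $A$, from Aoyama and Kimura [1, Theorem 3.3]. Written out, that argument estimates $W_n-W_{n-1}$ uniformly on bounded sets, derives and solves a recursion for $\|u_{n+1}-u_n\|$, deduces that $u_n-Wu_n\to0$, and applies the demiclosedness principle. It then finishes with a recursion for $\|u_n-u^*\|^2$. The proof in [8] uses implicit approximants and Banach limits in place of demiclosedness, as Shioji and Takahashi [10] do. Recent treatments of Halpern's iteration, such as [6], also pass through asymptotic regularity. Other methods exist for iterations that are averaged with the identity (see, e.g., [1, Theorem 2.6]), but they do not cover $\alpha_{nN}=1$.

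We keep only the final recursion. It bounds $\|u_n-u^*\|^2$ by an affine function of a weighted mean of the iterates, up to an error tending to zero. One telescoping inequality then shows that weak cluster points of these means are fixed by $W$, and this replaces the other four steps. Since neither $u_{n+1}-u_n$ nor $W_n-W_{n-1}$ is estimated, (5) can be weakened to convergence of the parameters.

The telescoping device comes from the usual proof of Baillon's nonlinear ergodic theorem [4]; see Brézis and Browder [5] for general weights. Shimizu and Takahashi [9] built ergodic means into Halpern's algorithm, whereas here the means occur only in the analysis. The numerical fact (7) below is a signed variant of a lemma in [13], closely related to Kronecker's lemma. The identity $\operatorname{Fix}(W)=F$ under (6) is known from [3, 11]. Both are proved here in full.

**Theorem 1.** *Let $T_i$, $A$, $b$, and $W_n$ be as above. Assume that*

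(i) $0\le\lambda_n\le1$,

(ii) $\lim\lambda_n=0$,

(iii) $\sum_n\lambda_n=\infty$,

(iv) $\sum_{n\ge1}|\lambda_n-\lambda_{n-1}|<\infty$,

(v) *$\alpha_i=\lim_n\alpha_{ni}$ exists for each $i$,*

(vi) *$u^*$ minimizes $\Theta$ over $\operatorname{Fix}(W)$.*

*Then the sequence (4) converges strongly to $u^*$ from every $u_0\in\mathcal H$. Moreover, $\operatorname{Fix}(W)=F$, so that (vi) is automatic, whenever*

$$0<\alpha_i<1\quad(i<N),\qquad 0<\alpha_N\le1. \tag{6}$$

*Proof.* Put $\gamma=1-\|I-A\|\in(0,1]$ and $t_n=\gamma\lambda_n$. We begin with a fact about real sequences: if $\{d_n\}$ is bounded and $\epsilon_n\to0$, then

$$s_{n+1}\le(1-t_n)s_n+t_n(d_n-d_{n+1}+\epsilon_n)\ \ \forall n\quad\Longrightarrow\quad\limsup s_n\le0. \tag{7}$$

By (ii), (iv), and summation by parts, the series $\sum t_k(d_k-d_{k+1})$ converges. Its tails $r_n=\sum_{k\ge n}t_k(d_k-d_{k+1})$ therefore tend to zero. Given $\epsilon>0$, for all large $n$ we have $r_n+\epsilon_n\le\epsilon$, and hence

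$$s_{n+1}+r_{n+1}-\epsilon\le(1-t_n)(s_n+r_n-\epsilon).$$

By (iii), $\prod_{k\ge m}(1-t_k)=0$ for every $m$. Thus $\limsup s_n\le\epsilon$, which proves (7).

Now let $g=b-Au^*$. By (4), $u_{n+1}-u^*-\lambda_ng=(I-\lambda_nA)(W_nu_n-u^*)$. The operator $I-\lambda_nA=(1-\lambda_n)I+\lambda_n(I-A)$ has norm at most $1-t_n$, and $W_nu^*=u^*$, so

$$\|u_{n+1}-u^*-\lambda_ng\|\le(1-t_n)\|u_n-u^*\|. \tag{8}$$

By induction, $\|u_n-u^*\|\le\max\{\|u_0-u^*\|,\|g\|/\gamma\}$. Hence $\{u_n\}$ and $\{W_nu_n\}$ are bounded. Squaring (8) gives

$$\|u_{n+1}-u^*\|^2\le(1-t_n)\|u_n-u^*\|^2+t_nf(u_{n+1}),\qquad f(x):=\frac2\gamma\langle g,x-u^*\rangle. \tag{9}$$

Average the iterates with the same weights:

$$z_0=u_0,\qquad z_{n+1}=(1-t_n)z_n+t_nu_{n+1}. \tag{10}$$

The sequence $\{z_n\}$ is bounded, so it has a weak subsequential limit $z$ with $f(z)=\limsup f(z_n)$. Since $f$ is affine, (9) says that $s_n=\|u_n-u^*\|^2-f(z_n)$ satisfies $s_{n+1}\le(1-t_n)s_n$. Therefore, by (iii),

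$$\limsup\|u_n-u^*\|^2\le f(z). \tag{11}$$

If $Wz=z$, then $f(z)\le0$ by (vi) and (2), and the convergence follows.

To see that $Wz=z$, consider $h(x):=\|x-Wz\|^2-\|x-z\|^2$. This function is continuous and affine, because the terms $\|x\|^2$ cancel. By (4) and the nonexpansiveness of $W_n$,

$$\|u_{n+1}-Wz\|\le\|u_n-z\|+\|W_nz-Wz\|+\lambda_n\|b-AW_nu_n\|, \tag{12}$$

and the last two terms tend to zero. The sequence $d_n=\|u_n-z\|^2$ is bounded, so squaring (12) gives $h(u_{n+1})\le d_n-d_{n+1}+\epsilon_n$ with $\epsilon_n\to0$. By (10), $h(z_{n+1})=(1-t_n)h(z_n)+t_nh(u_{n+1})$. Thus (7) applies to $h(z_n)$, and

$$\|z-Wz\|^2=h(z)\le\limsup h(z_n)\le0. \tag{13}$$

This proves that $u_n\to u^*$.

Finally, assume (6). Let $x\notin F$, and let $j$ be the least index with $T_jx\ne x$. Then $U_{j-1}x=x$, so $U_jx=\alpha_jT_jx+(1-\alpha_j)x$. If $j=N$, this shows that $Wx\ne x$. If $j<N$, put $\rho=\|x-u^*\|$. The point $U_jx$ lies strictly between two distinct points of the closed ball of radius $\rho$ about $u^*$, so $\|U_jx-u^*\|<\rho$. Since every $\alpha_i$ is positive, the inequality

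$$\|U_ix-u^*\|\le\alpha_i\|U_{i-1}x-u^*\|+(1-\alpha_i)\rho \tag{14}$$

carries this strict bound up to $i=N$, and again $Wx\ne x$. Hence $\operatorname{Fix}(W)=F$. □

The remaining result plays no part in the proof above. It shows that the correction gives up nothing.

**Theorem 2.** *Assume (v). If (vi) fails, then there is a sequence $\{\lambda_n\}$ satisfying (i)–(iv) for which no solution of (4) converges strongly to $u^*$. If (6) fails, then (vi) fails for some choice of $T_i$, $A$, and $b$ on $\mathcal H=\mathbb R$.*

*Proof.* Suppose that (vi) fails. By (2), there is a $p\in\operatorname{Fix}(W)$ with $c:=\langle b-Au^*,p-u^*\rangle>0$. The numbers $e_n=\|W_np-p\|$ tend to zero. Define

$$\lambda_n=\min\Big\{1,\ \frac1{n+1}+\sup_{k\ge n}\sqrt{e_k}\Big\}. \tag{15}$$

This sequence is nonincreasing, tends to zero, and is at least $1/(n+1)$, so it satisfies (i)–(iv). Also $e_n\le\lambda_n^2$ for large $n$. With $g_n=b-AW_nu_n$, we have $\|u_{n+1}-p-\lambda_ng_n\|=\|W_nu_n-p\|\le\|u_n-p\|+e_n$, and so

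$$\|u_{n+1}-p\|^2\le\big(\|u_n-p\|+e_n\big)^2+2\lambda_n\langle g_n,u_{n+1}-p\rangle. \tag{16}$$

If $u_n\to u^*$, then $W_nu_n\to u^*$, and the inner product in (16) tends to $-c$. Then $\|u_{n+1}-p\|^2\le\|u_n-p\|^2-c\lambda_n$ for all large $n$, which contradicts (iii).

Now suppose that (6) fails. If some $\alpha_j=0$, take $T_j=-I$. Otherwise $\alpha_j=1$ for some $j<N$, and we take $T_j=T_{j+1}=-I$. Let all the other maps be the identity of $\mathbb R$. In either case $W=I$ and $F=\{0\}$. For $A=I$ and $b=1$, the minimizer of $\Theta$ over $\operatorname{Fix}(W)$ is $1$, while $u^*=0$. □
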